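# The Exact Cost of Transferring a Summary Instead of the Data in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint training uses the data of a source task, whereas transfer learning usually has only a stored summary of it. We determine how much is lost, as a function of the size of the summary. The setting is linear regression with Gaussian covariates and noise, isotropic Gaussian task models, and sample sizes proportional to the dimension $p$. The source knows the spectrum of the covariate shift but not its eigenvectors. For every $R>0$, we find the limit of the smallest target test error attainable from a summary of $Rp^2$ nats, allowing shared randomness and unlimited computation. The limit is a minimum over spectral measures, constrained by the large deviation rate of the diagonal of a randomly rotated matrix. It is attained by storing the ridge estimate and the diagonal of the posterior covariance in a basis chosen from a random list. When the source has more samples than features, we evaluate both ends of the curve with exact constants: the gain is linear in $R$ for small $R$, and the gap to joint training decays as $e^{-4R}$ for large $R$.

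## 1 Introduction

Multi-task learning fits a source task and a target task together. In transfer learning, the source data are often gone when the target arrives. What remains is a pretrained model, possibly with some curvature information or some stored examples.

The manuscript [1], and the fuller treatment [2], compute the test error of joint training in high-dimensional linear regression. They explain it by three factors: model distance, covariate shift and data ratio. The manuscript also compares joint training with a fine-tuned estimator, but both estimators see all the data. We add a fourth factor, the size of what the source leaves behind, and optimize over all ways of producing and using it.

A parameter vector has $p$ entries. It omits the source's Gram matrix, which has about $p^2/2$ entries and records the directions in which the parameters can be trusted. The natural budget is therefore $Rp^2$ nats. Known lower bounds show that order $p^2$ bits can be necessary in related problems [12, 13], but they do not say what a given budget buys.

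We work with Gaussian covariates and noise and isotropic Gaussian task models. The source does not know the eigenvectors of the target covariance. This is no restriction when the two covariances are proportional. Our main results are as follows.

**An exact size versus error trade-off.** For every $R>0$, the optimal test error converges to
$$te^\star(R)=\min\{g(\mu):J(\mu)\le R\}.$$
Here $g(\mu)$ is the target's error when its uncertainty about the source model has spectrum $\mu$, and $J(\mu)$ is the cost of creating that spectrum (Theorem 4.1). The lower bound covers every summary and every estimator. Algorithm 1 attains it.

> **Algorithm 1** Transfer with a diagonal penalty in a selected basis
>
> **Input:** Two regression tasks, a spectrum $\mu$, and a shared list of random orthonormal bases.
> 1. The source computes its posterior mean $m$ and covariance $A$.
> 2. It picks the first basis $V$ in which the diagonal entries of $V^\top AV$ have empirical law close to $\mu$.
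> 3. It stores the index of $V$, that diagonal, and $V^\top m$.
> 4. The target runs least squares with the resulting quadratic penalty.

**Insight 1: the last bits.** When the source has more samples than features, no finite $R$ matches joint training. The gap is asymptotic to an explicit constant times $e^{-4R}$ as $R\to\infty$ (Proposition 3.1).

**Insight 2: the first bits.** In the same regime, the gain over storing only the parameters is asymptotically linear as $R\to0$. The slope is the value of a one-dimensional maximization (Proposition 3.2).

**Insight 3: equal versus complementary covariances.** At every summary size, a single threshold on the test error decides which is better (Proposition 3.3). This extends the crossing at equal sample sizes found in [1].

The result is information-theoretic, and the encoder in Algorithm 1 takes exponential time. We have no closed form for $te^\star(R)$ at intermediate $R$. We also do not determine the curve when the source knows the eigenvectors of a non-scalar covariate shift.

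## 2 Preliminaries

We observe $Y_1=X_1\beta_s+\varepsilon_1$ and $Y_2=X_2\beta_t+\varepsilon_2$, where $X_i\in\mathbb R^{n_i\times p}$ and $n_i/p\to c_i\in(0,\infty)$. The following are independent.

- The rows of $X_1$ are $N(0,\mathrm{Id})$ and the rows of $X_2$ are $N(0,\Sigma)$.
- The noise entries are $N(0,\sigma^2)$, with $\sigma>0$.
- The models satisfy $\beta_s\sim N(0,\kappa^2\mathrm{Id}/p)$ and $\beta_t-\beta_s\sim N(0,d^2\mathrm{Id}/p)$, with $\kappa>0$ and $d\ge0$.

We write $\Sigma=O\Lambda O^\top$ with $O$ orthogonal. The eigenvalues in $\Lambda$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to $\pi$. The test error is $te(\hat\beta)=\mathbb E[(\hat\beta-\beta_t)^\top\Sigma(\hat\beta-\beta_t)]$.

**Summaries.** A *scheme of rate $R$* has an independent random seed, shared by both sides. The source maps $(X_1,Y_1)$ and the seed to a message $M$ with at most $e^{Rp^2}$ possible values. The target maps $(M,X_2,Y_2,O)$ and the seed to $\hat\beta$. Both maps are arbitrary and may depend on all the parameters above, except that the source's map does not depend on $O$. Define
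$$te_p^\star(R)=\inf_{\text{schemes}}\ \sup_O\ te(\hat\beta).$$

**The source posterior.** Put $\theta=\sqrt p\,\beta_s$. Given the source data, $\theta\sim N(m,A)$, where
$$A=\Big(\kappa^{-2}\mathrm{Id}+\frac{X_1^\top X_1}{p\sigma^2}\Big)^{-1},\qquad m=\frac{AX_1^\top Y_1}{\sigma^2\sqrt p}.$$
The spectral law of $A$ converges to $\nu$, the image of the Marchenko–Pastur law of $X_1^\top X_1/p$ under $s\mapsto(\kappa^{-2}+s/\sigma^2)^{-1}$. Let $\bar x$ be the mean of $\nu$. Fix $\mathcal K=[x_-,\kappa^2]$ with $0<x_-<\min\operatorname{supp}\nu$. Below, $\mu$ ranges over probability measures on $\mathcal K$, and $T_\mu$ is its quantile function on $(0,1)$.

**The error of a spectrum.** For $\zeta\in(0,\min\{1,c_2\})$, define $\ell(\zeta)>0$ by
$$\int\frac{y}{\zeta y+(1-\zeta)\ell(\zeta)}\,d\pi(y)=1.$$
Equivalently, $\ell$ is the mean of $\pi$ reweighted by $1/(1+sy)$, where $s$ solves $\int sy/(1+sy)\,d\pi=\zeta$. So $\ell$ is smooth and nonincreasing, and strictly decreasing unless $\pi$ is a point mass. Set
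$$\Omega(\zeta)=\frac{(c_2-\zeta)\ell(\zeta)}{\sigma^2},\qquad \varphi_\omega(x)=\frac1{1+\omega(x+d^2)},\qquad \Psi_\mu(\zeta)=\zeta-1+\int\varphi_{\Omega(\zeta)}\,d\mu .$$
Then $\Psi_\mu'\ge1$, and $\Psi_\mu$ changes sign, so it has a unique zero $\zeta(\mu)$. Define the continuous functional
$$g(\mu)=\frac{\sigma^2\zeta(\mu)}{c_2-\zeta(\mu)}.\tag{2.1}$$
By Lemma B.1, $g(\nu)$ is the limiting Bayes error given both data sets. We call it the error of joint training.

**The cost of a spectrum.** We use two published results.

**Theorem 2.1** ([3] for (i), [4] for (ii)). *Let $A_p$ be deterministic symmetric matrices with spectra in $\mathcal K$ and spectral laws converging to $\nu$. Let $U$ be Haar orthogonal and $W$ Haar unitary.*

*(i) For bounded nondecreasing $b:(0,1)\to\mathbb R$, put $B_p=\operatorname{diag}(b(\frac i{p+1}))_{i\le p}$. The limits*
$$I(b)=\lim\frac1{p^2}\log\mathbb E\,e^{p\operatorname{Tr}(B_pU^\top A_pU)}=\lim\frac1{2p^2}\log\mathbb E\,e^{2p\operatorname{Tr}(B_pW^*A_pW)}$$
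*exist, agree, and depend only on $b$ and $\nu$.*

*(ii) The empirical law of the diagonal entries of $U^\top A_pU$ satisfies a large deviation principle with speed $p^2$ and rate function*
$$J(\mu)=\sup_b\Big\{\int_0^1bT_\mu-I(b)\Big\}.\tag{2.2}$$

The limit $I$ is given by Matytsin's variational formula [3, 11]. By (2.2), $J$ is lower semicontinuous and convex in $T_\mu$. Jensen's inequality gives $J(\delta_{\bar x})=0$. Since $I(tb)\le t\int bT_\nu$ for $t>0$, any $\mu$ with $J(\mu)<\infty$ satisfies
$$\int b\,(T_\nu-T_\mu)\ge0\quad\text{for all bounded nondecreasing }b.\tag{2.3}$$
In particular, such a $\mu$ has mean $\bar x$ and is supported in the convex hull of $\operatorname{supp}\nu$.

## 3 Examples and What They Say about Transfer

We first describe the curve $te^\star(R)=\lim_p te_p^\star(R)$ given by Theorem 4.1. Write
$$\omega(\mu)=\Omega(\zeta(\mu)),\qquad \alpha(\mu)=\frac{\sigma^2c_2}{(c_2-\zeta(\mu))^2\,\Psi_\mu'(\zeta(\mu))}.$$

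### 3.1 Large Summaries

**Proposition 3.1.** *Let $c_1>1$ and $\varphi=\varphi_{\omega(\nu)}$. As $R\to\infty$,*
$$te^\star(R)-g(\nu)\sim\alpha(\nu)\,\frac{\sqrt e}{2}\exp\Big(\iint\log\big|(x-y)(\varphi'(x)-\varphi'(y))\big|\,d\nu(x)\,d\nu(y)\Big)\,e^{-4R}.$$

Each further bit per distinct Gram entry thus divides the gap by four, asymptotically.

### 3.2 Small Summaries

Define
$$j(x)=\sup_t\frac12\int\log(1+t(y-x))\,d\nu(y),$$
where $t$ ranges over the values for which $1+t(y-x)>0$ on $\operatorname{supp}\nu$. This is the cost, in units of $p$ nats, of pointing out one direction with posterior variance $x$.

**Proposition 3.2.** *Let $c_1>1$, $\varphi=\varphi_{\omega(\delta_{\bar x})}$ and $D(x)=\varphi(x)-\varphi(\bar x)-\varphi'(\bar x)(x-\bar x)$. As $R\to0$,*
$$g(\delta_{\bar x})-te^\star(R)\sim\alpha(\delta_{\bar x})\,\gamma R,\qquad \gamma=\sup_{x\in\operatorname{supp}\nu,\ x\ne\bar x}\frac{D(x)}{j(x)}.$$

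The value $g(\delta_{\bar x})$ is attained by storing only the rounded parameters, which is Algorithm 1 with one basis. Since $te^\star$ is nonincreasing, the two propositions give $g(\nu)<te^\star(R)<g(\delta_{\bar x})$ for all $0<R<\infty$ when $c_1>1$.

**Example.** Take $\Sigma=\mathrm{Id}$, $d=0$, $\sigma=1$ and $c_1>1$, and let $\kappa\to\infty$ in the formulas. Then $g(\nu)=1/(c_1+c_2-1)$, the error of pooled least squares. At the other end, $E=g(\delta_{\bar x})$ solves
$$(c_1-1)E+\frac{c_2E}{1+E}=1.$$
For $c_1=c_2=2$, the curve falls from $\sqrt2-1$ to $1/3$.

### 3.3 Covariate Shift

**Proposition 3.3.** *Let $c_2>1/2$, $R>0$ and $\lambda>1$. Let $te_{=}$ and $te_{\mathrm{comp}}$ be the values of $te^\star(R)$ for $\pi=\delta_1$ and $\pi=(\delta_\lambda+\delta_{1/\lambda})/2$, respectively. Then $te_{=}-te_{\mathrm{comp}}$ has the same sign as $te_{=}-\sigma^2/(2c_2-1)$.*

In the limit taken in the example, the crossing is at $c_1=c_2$ for joint training, as in [1, Example 3.4]. For parameters alone it moves to $c_1=c_2+1/2$.

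## 4 Main Results: A Summary Size versus Test Error Trade-off

**Theorem 4.1.** *In the setting of Section 2, for every $R>0$,*
$$\lim_{p\to\infty}te_p^\star(R)=\min\{g(\mu):J(\mu)\le R\}.\tag{4.1}$$
*Algorithm 1 comes arbitrarily close to this value, with an error that does not depend on $O$.*

The lower bound rests on two observations. First, after a negligible enlargement of any message, the posterior of $\theta$ given that message is nearly Gaussian. This holds however large the message is. Second, the eigenbasis of that posterior is in effect one of $e^{Rp^2+o(p^2)}$ candidates. The diagonal of $A$ in this basis can therefore deviate from its typical behavior only at a cost of at most $R$.

Equation (A.1) below shows that an optimal $\mu$ maximizes $\int(x+t)^{-1}d\mu(x)$ subject to $J(\mu)\le R$, for one number $t>0$. Model distance, covariate shift and the target's sample size affect the choice of summary only through this number.

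### 4.1 Extension to Many Target Tasks

Suppose that one summary serves a fixed number $k$ of targets. Target $i$ has its own sample size, model distance and covariance $O_i\Lambda_iO_i^\top$, and hence its own functional $g_i$. It sees the summary and its own data.

**Theorem 4.2.** *For $R>0$ and weights $w_i\ge0$,*
$$\lim_{p\to\infty}\ \inf_{\text{schemes}}\ \sup_{O_1,\dots,O_k}\ \sum_iw_i\,te_i=\min_{J(\mu)\le R}\ \sum_iw_ig_i(\mu).$$

## 5 Related Work

The precise error of joint training is due to [1, 2]. Exact risks of particular estimators built from pretrained models appear in [15, 16]. Dobriban and Sheng [14] compute the loss from averaging least squares estimates. These works fix the estimator or the form of the summary.

Arjevani and Shamir [12] prove that one-round distributed optimization can require order $p^2$ bits, using worst-case quadratics. Memory lower bounds for streaming regression appear in [13, 17], and [17] also uses posterior replicas. Mao and Zhang [18] bound the rate–distortion function of a Wishart matrix. These results do not give the limiting error at a given quadratic budget.

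Diagonal quadratic penalties are the basis of elastic weight consolidation [19], and rotating the basis first was proposed in [20]. Theorem 4.1 shows that, with a suitably selected basis, this form is optimal in our model.

Our enlargement of the message adapts the pinning argument of [21, 22], and the upper bound is Shannon's random coding. The large deviation theory comes from [3, 4, 5]. The two regimes in Appendix A parallel the strong-coupling and low-rank asymptotics of spherical integrals in [23, 24]. We prove the estimates that we need.

## A Supplementary Materials for Section 3

Define
$$\Phi(\omega,R)=\max_{J(\mu)\le R}\int\varphi_\omega\,d\mu,\qquad \zeta_R=\min_{J(\mu)\le R}\zeta(\mu).$$
By Theorem 4.1, $te^\star(R)=\sigma^2\zeta_R/(c_2-\zeta_R)$. We have $\zeta(\mu)\le\zeta$ exactly when $\Psi_\mu(\zeta)\ge0$. Hence $\zeta_R$ is the unique zero of the strictly increasing function
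$$\zeta\mapsto\zeta-1+\Phi(\Omega(\zeta),R).\tag{A.1}$$
By (2.3) and the convexity of $\varphi_\omega$, it lies in $[\zeta(\nu),\zeta(\delta_{\bar x})]$.

In A.1 and A.2 we assume $c_1>1$. Then $\nu$ has a bounded density and its support is an interval. So $T_\nu$ is uniformly continuous, and $T_\nu(u)-T_\nu(u')\ge c(u-u')$ for $u>u'$. On $\mathcal K$, the second derivative $\varphi_\omega''$ is bounded above and below by positive constants, locally uniformly in $\omega$.

### A.1 Proof of Proposition 3.1

Put $L(b)=\iint\log|(b(u)-b(u'))(T_\nu(u)-T_\nu(u'))|\,du\,du'$.

**Lemma A.1.** *Suppose that $b$ is bounded and $b(u)-b(u')\ge h(u-u')$ for $u>u'$, with $h>0$. Then*
$$0\le\int bT_\nu-\tfrac14\big(L(b)+\log2+\tfrac32\big)-I(b)\le r(h),$$
*where $r(h)=-\frac14\iint\log(1-e^{-2h|x-y|})\,d\nu\,d\nu$ tends to $0$ as $h\to\infty$.*

*Proof.* Take $a_i=T_\nu(\frac i{p+1})$ and $b_i=2p\,b(\frac i{p+1})$. By the Harish-Chandra–Itzykson–Zuber formula [8], the unitary integral in Theorem 2.1 equals
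$$\Big(\prod_{k<p}k!\Big)\frac{e^{\sum_ia_ib_i}\,P}{\prod_{i<k}(a_k-a_i)(b_k-b_i)},\qquad P=e^{-\sum_ia_ib_i}\det(e^{a_ib_k}).$$
By the Karlin–McGregor formula [10], $P$ is the probability that independent Brownian bridges from $a_i$ to $b_i$ never meet during $[0,1]$. Hence $P\le1$.

Shrinking the gaps between the $b_i$ can only decrease $P$. These gaps are at least $h'=2hp/(p+1)$. For $b_i=h'i$ the determinant is a Vandermonde determinant, so
$$P\ge\prod_{i<k}\big(1-e^{-h'(a_k-a_i)}\big).$$

Now take logarithms, divide by $2p^2$, and use $\log\prod_{k<p}k!=\frac{p^2}2\log p-\frac34p^2+o(p^2)$. The sums converge to the stated integrals, because the lower bounds on the gaps make the logarithms uniformly integrable. Finally, $r(h)\to0$ by dominated convergence. ∎

**Lemma A.2.** *If $R\to\infty$ and $\omega\to\omega_0>0$, then*
$$\int\varphi_\omega\,d\nu-\Phi(\omega,R)\sim\tfrac12\exp\big(\tfrac12+L_0-4R\big),\qquad L_0=L(\varphi_{\omega_0}'(T_\nu)).$$

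*Proof.* Write $\varphi=\varphi_\omega$ and $\Delta(\mu)=\int\varphi\,d\nu-\int\varphi\,d\mu$.

*Upper bound.* Put $\Delta_1(\mu)=\int\varphi'(T_\nu)(T_\nu-T_\mu)$. By convexity, $\Delta(\mu)\le\Delta_1(\mu)$.

Varadhan's lemma gives $I(b)=\max_\mu\{\int bT_\mu-J(\mu)\}$, since sorting the diagonal changes the integral by a factor of at most $p!$. Take $b=\lambda\varphi'(T_\nu)$. Lemma A.1 yields, as $\lambda\to\infty$,
$$f(\lambda):=\min_\mu\{\lambda\Delta_1(\mu)+J(\mu)\}=\tfrac14\big(\log(2\lambda)+L_0+\tfrac32\big)+o(1).$$

Let $\mu_\lambda$ be a minimizer. For each $t>0$ we have $f(t\lambda)\le f(\lambda)+(t-1)\lambda\Delta_1(\mu_\lambda)$. Taking $t$ close to $1$ on both sides shows that $\lambda\Delta_1(\mu_\lambda)\to1/4$. Therefore
$$J(\mu_\lambda)=\tfrac14\big(\log(2\lambda)+L_0+\tfrac12\big)+o(1).$$
Choose $\lambda$ so that the main term equals $R-\epsilon$. Then $\mu_\lambda$ is eventually feasible, and $\Delta(\mu_\lambda)\le(1+o(1))/(4\lambda)$. Letting $\epsilon\to0$ gives the upper bound.

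*Lower bound.* Let $\mu$ attain $\Phi(\omega,R)$ and put $\Delta=\Delta(\mu)$. The upper bound gives $\Delta\to0$. Strong convexity gives
$$\Delta\ge\int\varphi'(T_\mu)(T_\nu-T_\mu)+c\|T_\nu-T_\mu\|_2^2,$$
and the first term is nonnegative by (2.3). Consequently $T_\mu\to T_\nu$ in $L^2$, and $\Delta_1(\mu)\le\Delta+C\|T_\nu-T_\mu\|_2^2\le C'\Delta$. Also $\Delta>0$, since Lemma A.1 implies $J(\nu)=\infty$.

Fix $\epsilon\in(0,1)$ and set $b_0=(1-\epsilon)\varphi'(T_\mu)+\epsilon\varphi'(T_\nu)$. Then $\int b_0(T_\nu-T_\mu)\le(1+C'\epsilon)\Delta$. The increments of $b_0$ are at least $\epsilon$ times those of $\varphi'(T_\nu)$. So Fatou's lemma applies and gives $\liminf L(b_0)\ge L_0$.

Use $b=b_0/(4\Delta)$ in (2.2). By Lemma A.1,
$$4R\ge-(1+C'\epsilon)+\log\frac1{2\Delta}+L_0+\frac32-o(1).$$
Letting $\epsilon\to0$ finishes the proof. ∎

By (A.1),
$$\Psi_\nu(\zeta_R)=\int\varphi_{\Omega(\zeta_R)}\,d\nu-\Phi(\Omega(\zeta_R),R).$$
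The right side tends to zero by Lemma A.2, so $\zeta_R\to\zeta(\nu)$. Expanding $\Psi_\nu$ and (2.1) to first order at $\zeta(\nu)$ proves Proposition 3.1. ∎

### A.2 Proof of Proposition 3.2

**Lemma A.3.** *Let $A$ be a symmetric $n\times n$ matrix with $\operatorname{Tr}A=0$ and $\|A\|\le K$, and let $B$ be diagonal. Then*
$$\log\mathbb E\,e^{n\operatorname{Tr}(BU^\top AU)}\le n\operatorname{Tr}(B^2)\,\min\Big\{2K^2,\ \frac{\operatorname{Tr}A^2}{n-1}+C_K\|B\|\Big\}.$$

*Proof.* We may take $U$ to be Haar on $SO(n)$. Put $\tilde A=U^\top AU$, $f=\operatorname{Tr}(B\tilde A)$ and $w=\|B\tilde A-\tilde AB\|_F^2$. Let $F(t)=\log\mathbb Ee^{tnf}$, and let $\mathbb E_t$ denote the tilted expectation.

Rotating coordinates $i$ and $k$ changes $f$ with first derivative $\pm2\tilde A_{ik}(B_{ii}-B_{kk})$ and second derivative $-2(B_{ii}-B_{kk})(\tilde A_{ii}-\tilde A_{kk})$. Summed over $i<k$, the squared first derivatives give $2w$ and the second derivatives give $-2nf$. Integration by parts therefore yields
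$$F'(t)=tn\,\mathbb E_tw.$$
Since $w\le4K^2\operatorname{Tr}B^2$, the first bound follows. Moreover, for $t\le1$ the tilted law has relative entropy $tF'(t)-F(t)\le4K^2n\operatorname{Tr}B^2$.

The function $w$ is $C_K\|B\|\|B\|_F$-Lipschitz in $U$. A $1$-Lipschitz function on $SO(n)$ is sub-Gaussian with variance proxy $C/n$ [8, Section 4.4]. The entropy inequality then gives $\mathbb E_tw\le\mathbb Ew+C_K\|B\|\operatorname{Tr}B^2$.

Finally, $\mathbb E\tilde A_{ik}^2\le\operatorname{Tr}A^2/(n(n-1))$ for $i\ne k$, so $\mathbb Ew\le2\operatorname{Tr}A^2\operatorname{Tr}B^2/(n-1)$. Integrating over $t\in[0,1]$ gives the second bound. ∎

Let $A_n=\operatorname{diag}(T_\nu(\frac i{n+1}))$, and let $u$ be uniform on the unit sphere. By [5], $u^\top A_nu$ satisfies a large deviation principle with speed $n$ and rate $j$. Hence
$$n^{-1}\log\mathbb Ee^{n\vartheta u^\top A_nu}\to I_1(\vartheta)=\sup_x\{\vartheta x-j(x)\}.$$
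Let $s^2$ be the variance of $\nu$. From its definition, $j(x)\ge c(x-\bar x)^2$, and $j(x)\sim(x-\bar x)^2/(4s^2)$ as $x\to\bar x$. Thus $0<\gamma<\infty$.

We will reveal up to about $\epsilon p$ columns of $U$, one at a time. Each is uniform on the unit sphere of the orthogonal complement of the earlier ones. Let $n$ be the dimension of that complement. By Cauchy interlacing and the uniform continuity of $T_\nu$:

(∗) The ordered eigenvalues of the compression of $A_p$ to this complement differ from those of $A_n$ by at most $o_\epsilon(1)$. This error is uniform and vanishes as $\epsilon\to0$.

**Lemma A.4.** *For $\omega=\omega(\delta_{\bar x})$, we have $\Phi(\omega,R)-\varphi_\omega(\bar x)\sim\gamma R$ as $R\to0$.*

*Proof.* Feasible measures have mean $\bar x$, so the left side equals $\max_{J(\mu)\le R}\int D\,d\mu$.

*Lower bound.* Fix $x$ with $0<j(x)<\infty$, say $x>\bar x$; the other case is symmetric. Fix $\eta\in(0,x-\bar x)$ and put $\epsilon=R/j(x)$.

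For small $R$, (∗) shows that the first $\lceil\epsilon p\rceil$ diagonal entries of $U^\top A_pU$ all exceed $x-\eta$ with probability at least $\exp(-\epsilon j(x)p^2-o(p^2))$. The set $\{\mu:\mu([x-\eta,\infty))\ge\epsilon\}$ is closed. By Theorem 2.1(ii), it contains a measure with $J(\mu)\le R$. For this measure,
$$\int D\,d\mu\ge R\,\frac{D(x-\eta)}{j(x)}.$$
Let $\eta\to0$ and optimize over $x$.

*Upper bound.* Translate all spectra so that $\bar x=0$. Let $J(\mu)\le R$ and $v=\int T_\mu^2$. The first bound of Lemma A.3 gives $I(b)\le C\int b^2$. Taking $b=cT_\mu$ in (2.2) gives $v=O(R)$.

Set $\psi=D/\gamma$, so that $\psi\le j$, and let $b=\psi'(T_\mu)$. Then $|b|\le C|T_\mu|$. Fix a small $\eta>0$ and let $\mathcal L=\{|T_\mu|>\eta\}$. Its measure $\epsilon$ is at most $v/\eta^2$. We claim that
$$I(b)\le\int_{\mathcal L}I_1(b)+s^2\int_{\mathcal L^c}b^2+(C\eta+o(1))v,\qquad R\to0.\tag{A.2}$$

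To see this, condition on the columns of $U$ indexed by $\mathcal L$. The remaining factor is a spherical integral for a compression of $A_p$. That compression has normalized trace $O(\epsilon)$ and second moment $s^2+O(\epsilon)$, up to errors that vanish as $p\to\infty$. Center it and apply the second bound of Lemma A.3. Uniformly in the conditioning, the contribution to $I(b)$ is at most
$$(s^2+C\eta+C\epsilon)\int_{\mathcal L^c}b^2+C\epsilon\sqrt v.$$
Next integrate out the columns indexed by $\mathcal L$, one at a time. By (∗), they contribute at most $\int_{\mathcal L}I_1(b)+\epsilon\,o_\epsilon(1)$. Since $\epsilon\le v/\eta^2\to0$, this proves (A.2).

On $\mathcal L$, the convexity of $\psi$ and the bound $\psi\le j$ give $bT_\mu-I_1(b)\ge\psi(T_\mu)$.

On $\mathcal L^c$, put $q=\psi''(0)$. The bound $\psi\le j$ near zero gives $q\le1/(2s^2)$. Hence
$$bT_\mu-s^2b^2\ge(q-s^2q^2-C\eta)T_\mu^2\ge\psi(T_\mu)-C'\eta T_\mu^2.$$

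Substituting into (2.2), we obtain
$$R\ge\gamma^{-1}\int D\,d\mu-(C\eta+o(1))v.$$
Since $v=O(R)$, letting $\eta\to0$ finishes the proof. ∎

The same asymptotics hold when $\omega$ only converges to $\omega_0=\omega(\delta_{\bar x})$, because $\varphi_\omega''/\varphi_{\omega_0}''\to1$ uniformly on $\mathcal K$. By (A.1),
$$\Psi_{\delta_{\bar x}}(\zeta_R)=\varphi_{\Omega(\zeta_R)}(\bar x)-\Phi(\Omega(\zeta_R),R).$$
The right side is $O(R)$, so $\zeta_R\to\zeta(\delta_{\bar x})$. A first-order expansion proves Proposition 3.2. ∎

### A.3 Proof of Proposition 3.3

For $\pi=\delta_1$ we have $\ell\equiv1$. Let $\zeta_=$ be the zero of (A.1) in this case. By (2.1), $te_=-\sigma^2/(2c_2-1)$ has the sign of $\zeta_=-1/2$.

For the complementary spectrum, $\ell$ is strictly decreasing and $\ell(1/2)=1$. Also, $\Phi$ is strictly decreasing in $\omega$. So the function (A.1) for this spectrum, evaluated at $\zeta_=$, has the sign of $\zeta_=-1/2$. Since this function is increasing, the claim follows. ∎

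## B Supplementary Materials for Section 4

### B.1 The Target's Error under a Gaussian Prior

Let $O$ be Haar distributed and put $S=X_2^\top X_2/(p\sigma^2)$. For a symmetric matrix $C$ with spectrum in $\mathcal K$ and spectral law $\mu_C$, define
$$\Gamma(C)=\big((C+d^2\mathrm{Id})^{-1}+S\big)^{-1},\qquad G_p(C)=p^{-1}\mathbb E\operatorname{Tr}[\Sigma\,\Gamma(C)].$$

**Lemma B.1.** *The function $G_p$ is concave, and $\sup_C|G_p(C)-g(\mu_C)|\to0$.*

*Proof.* The map $P\mapsto(P^{-1}+S)^{-1}$ is operator concave, which gives the first claim. For the second, by compactness it suffices to treat a sequence with $\mu_C\to\mu$.

Write $X_2=Z\Sigma^{1/2}$ and $Q=\Sigma^{1/2}(C+d^2\mathrm{Id})\Sigma^{1/2}$. Then
$$\operatorname{Tr}[\Sigma\Gamma]=\operatorname{Tr}\big[(Q^{-1}+Z^\top Z/(p\sigma^2))^{-1}\big].$$
By asymptotic freeness [9], the spectral law of $Q$ converges to the free multiplicative convolution $F=\mu'\boxtimes\pi$, where $\mu'$ is $\mu$ shifted by $d^2$. The Marchenko–Pastur theorem [25] then gives $G_p(C)\to E$, where
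$$E=\int\frac{x}{1+ax}\,dF(x),\qquad a=\frac{c_2}{\sigma^2+E}.$$
Put $\zeta=aE$. Then $a=(c_2-\zeta)/\sigma^2$ and $E=\sigma^2\zeta/(c_2-\zeta)$.

For a law $\rho$ on $(0,\infty)$, let $a_\rho$ solve $\int a_\rho x/(1+a_\rho x)\,d\rho=\zeta$. The multiplicativity of the $S$-transform [8, Section 5.3] reads
$$a_F=a_{\mu'}\,a_\pi\,\frac{1-\zeta}{\zeta}=\frac{a_{\mu'}}{\ell(\zeta)}.$$
Since $a_F=a$, we get $a_{\mu'}=\Omega(\zeta)$. This is the equation $\Psi_\mu(\zeta)=0$, so $E=g(\mu)$. ∎

### B.2 Proof of Theorem 4.1

Let $\mathcal E$ be the event that $A$ has spectrum in $\mathcal K$ and that $\mu_A$ is within Wasserstein distance $\eta_p$ of $\nu$. Choose $\eta_p\to0$ slowly enough that $\mathbb P(\mathcal E)\to1$. Given its spectrum, $A$ is Haar rotated. Theorem 2.1(ii) holds along every sequence of spectra allowed by $\mathcal E$, so its bounds are uniform over these spectra.

Let $[z]$ denote coordinatewise rounding of $z\in\mathbb R^p$ to $p^{-1}\mathbb Z\cap[-p,p]$. It takes $e^{O(p\log p)}$ values, and
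$$\|z-[z]\|^2\le p^{-1}+\|z\|^2\mathbf 1\{\|z\|>p\}.$$
Since $\mathbb E\|m\|^4\le\mathbb E\|\theta\|^4=O(p^2)$, rounding $m$ in any orthonormal basis costs $O(1)$ in mean square. This remains true if the basis depends on the data.

Write $g_R$ for the right side of (4.1). The minimum exists because $\{J\le R\}$ is compact.

#### Part I: The lower bound

The supremum over $O$ is at least the Haar average, so take $O$ to be Haar and independent of the source. Fix the seed; all estimates below are uniform in it. We condition on $\mathcal E$ throughout. This changes the lower bound by a factor $1-o(1)$ and leaves the law of $\theta$ given the source data unchanged.

**Step 1: Making the posterior Gaussian.** Put $e=\theta-m$ and $N=\lceil\sqrt p\rceil$. Given the source data, draw $e^1,\dots,e^N$ independently from $N(0,A)$, and independently of everything else. Define
$$H_l=(M,[m],e^1,\dots,e^l),\qquad C_l=\mathbb E[A\mid H_l].$$
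The $C_l$ form a martingale, so $\sum_{l<N}\mathbb E\|C_{l+1}-C_l\|_F^2\le\kappa^4p$. Choose a deterministic $l<N$ whose term is at most $\kappa^4\sqrt p$. Write $H=H_l$ and $C=C_l$, and give $H$ to the target. This can only help it.

Given the source data and $H$, the vector $e$ is $N(0,A)$, just as $e^{l+1}$ is. Hence $\tau=\mathbb E[A\mid H,e]$ satisfies $\mathbb E\|\tau-C\|_F^2\le\kappa^4\sqrt p$. Gaussian integration by parts gives, for smooth compactly supported vector fields $f$,
$$\mathbb E[\langle e,f(e)\rangle\mid H]=\mathbb E[\operatorname{Tr}(\tau\nabla f(e))\mid H].$$
That is, $\tau$ is a Stein kernel for the law of $e$ given $H$.

By [6, Proposition 3.1], a centered law with Stein kernel $\tau_0$ has squared $W_2$ distance at most $\mathbb E\|\tau_0-\mathrm{Id}\|_F^2$ from $N(0,\mathrm{Id})$. Apply this to $C^{-1/2}e$, noting that $C$ has spectrum in $\mathcal K$. We obtain a coupling with a vector $\theta^\circ$ such that
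$$\theta^\circ\mid H\sim N([m],C),\qquad \mathbb E\|\theta-\theta^\circ\|^2=O(\sqrt p).\tag{B.1}$$
We construct it independently of $(O,X_2,\varepsilon_2,\beta_t-\beta_s)$.

**Step 2: Adding the target data.** Put
$$\theta_t^\circ=\theta^\circ+\sqrt p(\beta_t-\beta_s),\qquad Y^\circ=X_2\theta_t^\circ/\sqrt p+\varepsilon_2,\qquad \mathcal Z=(H,O,X_2).$$
Given $(\mathcal Z,\theta^\circ_t,\theta-\theta^\circ)$, the vectors $Y_2$ and $Y^\circ$ are Gaussian with the same covariance. By data processing and (B.1),
$$\mathrm{KL}\big(\mathrm{law}(\mathcal Z,\theta_t^\circ,Y_2)\,\big\|\,\mathrm{law}(\mathcal Z,\theta_t^\circ,Y^\circ)\big)\le\frac{\mathbb E\|X_2(\theta-\theta^\circ)\|^2}{2p\sigma^2}=O(\sqrt p).$$

Under the second law, the posterior of $\theta_t^\circ$ is Gaussian with covariance $\Gamma(C)\preceq(\kappa^2+d^2)\mathrm{Id}$. By the chain rule, the posterior under the first law has expected relative entropy $O(\sqrt p)$ with respect to this Gaussian.

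Talagrand's inequality [7] states that $W_2^2\le2\|\Gamma\|\,\mathrm{KL}$ when the reference law is Gaussian with covariance $\Gamma$. The two posteriors are therefore within $O(\sqrt p)$ in expected squared $W_2$ distance.

Under the Gaussian posterior, every point has expected squared $\Sigma$-error at least $\operatorname{Tr}[\Sigma\Gamma(C)]$. Also, $C$ is independent of $(O,X_2)$. The triangle inequality and (B.1) now give, for every estimator,
$$te(\hat\beta)\ge\mathbb E\,G_p(C)-o(1).\tag{B.2}$$

**Step 3: Passing to a diagonal.** Let $V=V(H)$ be a measurable choice of eigenbasis of $C$. Let $\hat\mu$ be the empirical law of the diagonal entries of $V^\top AV$, and put $\hat A=V\operatorname{diag}(V^\top AV)V^\top$. Then $\mathbb E[\hat A\mid H]=C$. By Lemma B.1 and Jensen's inequality,
$$te(\hat\beta)\ge\mathbb E\,G_p(\hat A)-o(1)=\mathbb E\,g(\hat\mu)-o(1).\tag{B.3}$$

**Step 4: Counting bases.** The pair $(M,[m])$ takes at most $e^{Rp^2+O(p\log p)}$ values. On $\mathcal E$, the density of $N(0,A)$ is at most $(\kappa^2/x_-)^{p/2}$ times the density of $N(0,\kappa^2\mathrm{Id})$.

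Sum over the values of $(M,[m])$, and bound the density of each $e^i$ in this way. In each resulting term, the basis is independent of $A$. By rotation invariance and Theorem 2.1(ii), every closed set $\mathcal F$ of measures satisfies
$$\mathbb P(\hat\mu\in\mathcal F)\le\exp\Big(Rp^2+O(p^{3/2})-p^2\inf_{\mathcal F}J+o(p^2)\Big).\tag{B.4}$$

Take $\mathcal F=\{\mu:g(\mu)\le g_R-\epsilon\}$. It is compact and disjoint from $\{J\le R\}$, so lower semicontinuity gives $\inf_{\mathcal F}J>R$. (If $\mathcal F$ is empty, there is nothing to prove.) Thus $\mathbb P(\hat\mu\in\mathcal F)\to0$. By (B.3), $\liminf te_p^\star(R)\ge g_R-\epsilon$ for every $\epsilon>0$.

#### Part II: The upper bound

Let $\mu$ attain $g_R$. Replacing $T_\mu$ by $(1-t)T_\mu+t\bar x$ makes $J(\mu)\le(1-t)R$, and changes $g$ arbitrarily little as $t\to0$. So it suffices to attain $g(\mu)$ when $J(\mu)<R'<R$.

**The scheme.** The seed is a list of $\lfloor e^{R'p^2}\rfloor$ independent Haar matrices. Fix $\epsilon>0$. Call a matrix $V$ *good* if the empirical law of the diagonal of $V^\top AV$ is within distance $\epsilon$ of $\mu$.

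On $\mathcal E$, each matrix in the list is good with conditional probability at least $e^{-J(\mu)p^2-o(p^2)}$. So a good matrix exists with probability $1-o(1)$. Let $V$ be the first good matrix, or the first matrix if none is good.

The source sends the index of $V$, the vector $[V^\top m]$, and the diagonal of $V^\top AV$ rounded to $p^{-1}\mathbb Z\cap\mathcal K$. This takes at most $Rp^2$ nats for large $p$.

Let $\tilde m=V[V^\top m]$. Let $\hat C$ be the matrix with the rounded diagonal in the basis $V$, and put $P=\hat C+d^2\mathrm{Id}$. The target returns the minimizer of
$$\sigma^{-2}\|X_2\beta-Y_2\|^2+(\sqrt p\,\beta-\tilde m)^\top P^{-1}(\sqrt p\,\beta-\tilde m).$$

Rotating the covariates, the models and all listed bases together leaves the message unchanged and rotates the estimate. The test error therefore does not depend on $O$, and we may compute it with $O$ Haar.

**Its error.** With $\Gamma=\Gamma(\hat C)$,
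$$\sqrt p(\hat\beta-\beta_t)=\Gamma P^{-1}(\tilde m-\sqrt p\,\beta_t)+\frac{\Gamma X_2^\top\varepsilon_2}{\sigma^2\sqrt p}.$$
Condition on the source data and the seed. Let $B=\mathbb E[P^{-1}\Gamma\Sigma\Gamma P^{-1}]$, where the expectation is over $(O,X_2)$. The matrix $B$ has bounded norm, and $p$ times the conditional test error equals
$$\operatorname{Tr}[B(A+d^2\mathrm{Id})]+(m-\tilde m)^\top B(m-\tilde m)+\mathbb E\operatorname{Tr}[\Sigma\Gamma S\Gamma].\tag{B.5}$$

Sign changes of the columns of $V$ define orthogonal maps that commute with $P$ and preserve the law of $(\Sigma,S)$. So $B$ commutes with them and is diagonal in the basis $V$. On $\mathcal E$, it follows that $\operatorname{Tr}(BA)=\operatorname{Tr}(B\hat C)+O(1)$. Moreover,
$$\operatorname{Tr}(BP)+\mathbb E\operatorname{Tr}[\Sigma\Gamma S\Gamma]=\mathbb E\operatorname{Tr}[\Sigma\Gamma(P^{-1}+S)\Gamma]=p\,G_p(\hat C).$$

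The middle term of (B.5) has expectation $O(1)$. The other two terms are always $O(p)$, so the failure events contribute $o(p)$. By Lemma B.1, the limiting test error is at most the supremum of $g$ over the closed $\epsilon$-ball around $\mu$. Letting $\epsilon\to0$ proves Theorem 4.1. ∎

### B.3 Proof of Theorem 4.2

The objects $H$, $C$ and $\hat\mu$ in Part I depend only on the source, so (B.3) holds for every target with the same $\hat\mu$. Apply (B.4) to the sublevel sets of $\sum_iw_ig_i$. This gives the lower bound.

The message in Part II depends on the targets only through $\mu$. Each target $i$ therefore attains $g_i(\mu)$ from the same message, which gives the upper bound. ∎
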